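\documentclass[envcountsect]{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{hyperref}

\spnewtheorem*{runningexample}{Running Example}{\itshape}{\rmfamily}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PTIME}{\ensuremath{\mathsf{P}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\inst}{\mathcal{C}}
\newcommand{\capW}{\overline{W}}
\newcommand{\capF}{\overline{F}}
\newcommand{\vtx}[1]{\langle #1 \rangle}
\newcommand{\wait}{\mathrm{wait}}
\newcommand{\go}{\mathrm{go}}

\begin{document}

\title{Reactive Control Improvisation for Reachability Games Is PSPACE-Complete with Binary Deadlines or Procedure Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Reactive control improvisation asks for a strategy that meets a specification against every adversary while giving no play probability greater than a bound $\rho$.
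Fremont and Seshia introduced the problem and showed that, for each class of specifications they considered, it is no harder than ordinary reactive synthesis.
We show that, unless $\PTIME = \PSPACE$, this fails for two natural extensions of their polynomial-time case, reachability games with a deadline.
In both, ordinary synthesis and non-reactive improvisation remain polynomial.
First, if the deadline is written in binary, as $\rho$ already is, realizability is $\PSPACE$-complete.
This hardness requires exact thresholds: if either $\rho$ or the deadline may be enlarged by a factor $1+\delta$, an improviser can be constructed, and each of its moves computed, in time polynomial in the input size and $1/\delta$.
Second, if the deadline $n$ stays unary but the game may call single-exit procedures, even without recursion, realizability is again $\PSPACE$-complete.
Here it is $\PSPACE$-hard even to approximate the best $\rho$ within a factor $2^{n^{1-\theta}}$, for any fixed $\theta > 0$.
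Neither lower bound uses a soft constraint.
\end{abstract}

%=================================================================
\section{Introduction} \label{section:intro}

A patrol that always answers an intruder in the same way is easy to evade, and a tester that always sends the same messages finds few bugs.
Fremont and Seshia \cite{rci} addressed such problems by making randomness part of the specification in reactive synthesis.
Their \emph{reactive control improvisation} (RCI) problem asks for a randomized strategy over a finite window.
Against every adversary, the strategy must always satisfy a hard constraint, satisfy a soft constraint with probability at least $1-\epsilon$, and produce no play with probability above $\rho$.

RCI combines two older problems.
With $\rho = 1$ and no soft constraint it is ordinary reactive synthesis.
With no adversary it is control improvisation \cite{ci}, which rests on counting.
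Fremont and Seshia solved the combination in polynomial time for reachability games and deterministic finite automata (DFAs).
They also proved it $\PSPACE$-complete for temporal logics, nondeterministic automata and context-free grammars, but each of those lower bounds already holds for ordinary synthesis.
They concluded that randomization adds no complexity for these classes, and expressed the hope that RCI will be tractable wherever synthesis is.

In this paper we ask how far their polynomial-time result can be extended.
Two limitations stand out, and neither matters for the two older problems:
\begin{itemize}
\item The running time is polynomial in the deadline $n$, not in $\log n$.
Long deadlines arise naturally in RCI, since a system whose only freedom is in its timing needs a long window to become unpredictable.
\item The game must be given as an explicit graph.
Protocols and plans are usually written with subroutines, and inlining these can enlarge the graph exponentially.
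\end{itemize}
We prove that removing either limitation makes RCI $\PSPACE$-complete, although synthesis and non-reactive improvisation both stay polynomial.
To our knowledge, no class of specifications was previously known to separate RCI from both of them.
Later work on improvisation has changed the randomness requirement and added stochastic environments \cite{erci} or costs \cite{lqci}.
We keep the requirement of \cite{rci}.

The closest lower bound we know is due to Balaji et al.~\cite{balaji}.
They showed that value iteration with a binary horizon is $\mathsf{EXPTIME}$-complete, by way of iterated programs over $\max$ and $+$.
Like them, we carry information as an offset from a large known quantity.
Their numbers have exponentially many bits, however, whereas an RCI instance must write down its threshold.
Games in which the target must be occupied at an \emph{exact} time also give $\PSPACE$-hard problems, with no randomness at all \cite{jancar-sawa}.
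That hardness depends on the winner changing back and forth over time, which a deadline rules out.
Entropy games \cite{entropy-games} study recurrences like ours, but ask for their asymptotic growth rate.

Our contributions are the following:
\begin{itemize}
\item $\PSPACE$-completeness of RCI for reachability games on explicit graphs when the deadline and $\rho$ are both in binary (Sec.~\ref{section:hardness}); \smallskip
\item A fully polynomial approximation scheme for the same games, with a soft constraint given by a set of preferred targets, which relaxes either $\rho$ or the deadline by a factor $1+\delta$ (Sec.~\ref{section:approx}); \smallskip
\item $\PSPACE$-completeness for games with nonrecursive single-exit procedures and a unary deadline, where hardness persists if $\rho$ is relaxed by a factor $2^{n^{1-\theta}}$ (Sec.~\ref{section:procedures}).
\end{itemize}
Section~\ref{section:conclusion} collects these results in a table and lists open questions.

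%=================================================================
\section{Background} \label{section:background}

\subsection{Notation}

We write $[E]$ for $1$ if the statement $E$ is true and $0$ otherwise.
Vectors are compared coordinatewise, and logarithms are to base 2 unless marked.
Our reductions start from the $\PSPACE$-complete problem of deciding whether a quantified Boolean formula (QBF) with a 3-CNF matrix is true \cite{stockmeyer-meyer}.

\subsection{Improvisation and Width}

In the setting of \cite{rci}, we and the adversary alternately append letters to a word until it reaches a given length.
Let $I$ be the set of words of that length satisfying the hard constraint, and let $A \subseteq I$ consist of those that also satisfy the soft constraint.
An instance is \emph{realizable} if some randomized strategy ensures, against every adversary, that $I$ has probability $1$, that $A$ has probability at least $1-\epsilon$, and that each word has probability at most $\rho$.
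An algorithm implementing such a strategy is an \emph{improviser}.
We assume $\rho > 0$.
Setting $\epsilon = 1$ removes the soft constraint.

The \emph{width} $W(X)$ of a set $X$ of words is computed backwards through the game tree.
A complete word $w$ has value $[w \in X]$.
The value of a shorter word is the sum of the values of its one-letter extensions if it is our turn, and their minimum if it is the adversary's.
Then $W(X)$ is the value of the empty word.

\begin{theorem}[{\cite[Secs.~4 and 5]{rci}}] \label{theorem:fs}
An instance is realizable iff $W(I) \ge 1/\rho$ and $W(A) \ge (1-\epsilon)/\rho$.
If the window is unary and membership in $I$ and $A$ can be tested in polynomial space, then so can realizability.
\end{theorem}

%=================================================================
\section{Problem Definition} \label{section:prob-defn}

\subsection{Motivating Example}

A guard must pass through rooms $u_r, \dots, u_1$ and arrive at the exit $u_0$ within $n$ moves.
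In each room the guard may wait or advance.
Ordinary synthesis has no use for a deadline beyond $r$, since the guard can simply walk out.

For improvisation the deadline matters much more.
There are $\binom{n}{r}$ ways to arrive in time, so the best achievable $\rho$ is $1/\binom{n}{r}$.
With two rooms, reaching $\rho = 2^{-40}$ takes a deadline of about 1.5 million moves.
Thus the deadline needed for a given $\rho$ can be exponential in the number of bits of $\rho$.
We use this corridor as a running example.

\subsection{Games with Deadlines}

A \emph{game} has a set of positions, one of them initial.
Each position is either a \emph{target}, where play stops, or belongs to one player and has a finite nonempty list of moves.
Several moves may lead to the same position.
The hard constraint is to reach a target within $n$ moves.
Define $W_0(v) = [v \text{ is a target}]$ and $W_{t+1} = F(W_t)$, where
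\begin{equation} \label{eq:recurrence}
F(y)(v) =
\begin{cases}
1 & \text{if $v$ is a target,} \\
\sum_{v \to w} y(w) & \text{if $v$ is ours,} \\
\min_{v \to w} y(w) & \text{if $v$ is the adversary's.}
\end{cases}
\end{equation}
The sum has one term for each move.
We also put $W_t = 0$ for $t < 0$.

Such a game is an instance of the word game above with window $2n$.
Each move takes one letter from us followed by one from the adversary.
At our positions, our letter must name a move and the adversary's is ignored.
At the adversary's positions, our letter must be $0$ and the adversary's names a move, modulo the number of moves.
Once a target is reached, our letters must all be $0$.
The recursion for width then gives $W(I) = W_n(v_0)$, where $v_0$ is the initial position.
We consider two ways of presenting a game.

\begin{definition}
A \emph{graph instance} consists of a game given as an explicit multigraph on a vertex set $V$, a set of \emph{preferred} targets, and $n$, $\epsilon$, $\rho$ in binary.
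The soft constraint is to end at a preferred target.
\end{definition}

The specifications of a graph instance are DFAs, so the only departure from the polynomial-time case of \cite{rci} is that $n$ is in binary.
The width $W(A)$ also obeys \eqref{eq:recurrence}, once each non-preferred target is turned into a vertex whose only move is a loop.
Since plays may be exponentially long, improvisers for graph instances run move by move, and we measure their time per move.

\begin{definition}
A \emph{procedure game} has a finite set of symbols, each with an owner and a nonempty list of rules $X \to \alpha$, where $\alpha$ is a string of symbols.
A position is a string, called the stack.
At $X\beta$, the owner of $X$ chooses a rule $X \to \alpha$ and play moves to $\alpha\beta$.
The only target is the empty stack $\lambda$.
The game is \emph{nonrecursive} if the symbols can be ordered so that each rule for $X$ uses only symbols after $X$.
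A \emph{procedure instance} consists of such a game, an initial stack, $n$ in unary and $\rho$ in binary.
It has no soft constraint.
\end{definition}

A rule $X \to YZ$ calls $Y$ and then continues with $Z$.
Procedures have a single exit, in that $Y$ returns no value to its caller.

For a graph instance put $K = \lceil 1/\rho \rceil$, and cap widths at $K$ by writing $\capW_t = \min(W_t, K)$ and $\capF = \min(F, K)$.
Then $\capW_{t+1} = \capF(\capW_t)$, and by Theorem~\ref{theorem:fs} the capped widths determine realizability.
The next proposition records the upper bounds against which our hardness results should be read.

\begin{proposition} \label{prop:easy}
For both graph and procedure instances, realizability is in $\PSPACE$, and is decidable in polynomial time if $\rho = 1$ or if the adversary owns no positions.
For graph instances it is also decidable in time polynomial in the input size and $\min(n, 1/\rho)$.
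\end{proposition}
\begin{proof}
For a graph instance, we can iterate $\capF$ in polynomial space.
Since $\capW_0 \le \capW_1$ and $\capF$ is monotone, the sequence $\capW_t$ is nondecreasing.
It is constant once two consecutive terms agree, which happens by time $|V| K$.
So $\min(n, |V| K)$ iterations suffice, and this covers $\rho = 1$.
Without an adversary $F$ is affine, and $\capW_n$ can be found by repeatedly squaring a matrix with entries capped at $K$.

For a procedure instance, the $\PSPACE$ bound follows from Theorem~\ref{theorem:fs}.
Let $d(\alpha)$ be the least number of moves in which we can force the stack $\alpha$ to be emptied, or $\infty$ if there is none.
A play from $\alpha\beta$ first removes $\alpha$ and then proceeds from $\beta$, so $d(\alpha\beta) = d(\alpha) + d(\beta)$.
Also $d(X)$ is one plus the minimum (for our symbols) or maximum (for the adversary's) of $d(\alpha)$ over rules $X \to \alpha$.
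Iterating these equations $n$ times from $\infty$, discarding values above $n$, finds every value that is at most $n$.
This decides the case $\rho = 1$.
Without an adversary, the winning plays are the words of an unambiguous grammar, with one terminal per rule.
Those of each length can be counted by dynamic programming, as in \cite{ci}. \qed
\end{proof}

%=================================================================
\section{Hardness of Binary Deadlines} \label{section:hardness}

\begin{theorem} \label{theorem:binary}
Realizability of graph instances is $\PSPACE$-complete, even with no soft constraint.
\end{theorem}

\subsection{Reduction: Discussion}

We would like the width of a vertex at time $t$ to record one bit of a computation at time $t$.
Widths never decrease, so they cannot do this directly.
Instead we store each bit as the excess of a width over a known, growing baseline.

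Our game adapts the tableau game of Chandra, Kozen and Stockmeyer \cite{alternation}.
A vertex stands for a claim about one cell of a machine.
The adversary justifies the claim with claims about the previous step, and we choose which of these to examine.
An invalid justification gives us one extra way to win.
Since width adds over our choices, true claims have exactly the baseline width and false ones have more.

For a general machine this does not work.
Each cell depends on itself and both neighbours, so the baseline grows exponentially in $t$, and the threshold $1/\rho$ would have exponentially many bits.
But if each cell depends only on itself and its \emph{left} neighbour, the baseline obeys Pascal's rule.
It is then a binomial coefficient, with polynomially many bits even when $t$ is exponential.

\begin{runningexample}
The corridor has $W_{t+1}(u_i) = W_t(u_i) + W_t(u_{i-1})$, so $W_t(u_i) = \binom{t}{i}$.
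The game below is essentially a corridor in which the adversary gives every room a label.
\end{runningexample}

One-way communication is enough to evaluate a QBF, as Chang, Ibarra and Vergis showed for iterative arrays \cite{one-way}.
We give a direct construction in the form we need.

\subsection{Reduction: Details}

A \emph{transducer} is a deterministic finite-state machine that writes one letter for each letter it reads.
In a \emph{chain} of transducers, the first reads a fixed letter repeatedly and each of the others reads the output of its predecessor.

\begin{lemma} \label{lemma:chain}
Given a QBF $\phi$, we can compute in polynomial time a chain of $r$ transducers, a number $N \ge 1$ in binary, and a state $z$ of the last transducer with the following property.
After reading $N$ letters, the last transducer is in state $z$, and the letter it has just written is the truth value of $\phi$.
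\end{lemma}
\begin{proof}
Write $\phi = Q_m x_m \cdots Q_1 x_1\, \chi$, where $m \ge 1$ and $\chi$ has clauses $c_0, \dots, c_{M-1}$.
Identify $a \in \{0, \dots, 2^m - 1\}$ with the assignment giving $x_i$ the $i$th least significant bit $a_i$ of $a$.
We number the letters of each stream from $0$, and use letter $aM + j$ to test clause $c_j$ under assignment $a$.
Put $r = 2m+1$ and $N = 2^m M$.

For $1 \le i \le m$, transducer $i$ holds a counter $j$ modulo $M$ and a bit $b$, both initially $0$.
On reading a pair of bits $(\mathit{sat}, \mathit{carry})$ it writes
\[
\bigl(\mathit{sat} \lor [\text{setting } x_i = b \text{ satisfies } c_j],\ \ \mathit{carry} \land b\bigr).
\]
It then increments $j$, and if $j$ wraps around it replaces $b$ by $b \oplus \mathit{carry}$.
The first transducer always reads $(0,1)$.
By induction on $i$ and then on $a$, when transducer $i$ reads letter $aM+j$ it has $b = a_i$ and receives $\mathit{carry} = a_1 \land \dots \land a_{i-1}$, which is the carry into bit $i$ when $a$ is incremented.
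Hence letter $aM+j$ written by transducer $m$ has $\mathit{sat} = 1$ iff $a$ satisfies $c_j$.

Transducer $m+1$ reads blocks of $M$ letters.
At the end of each block it writes the conjunction of the block's $\mathit{sat}$ bits, and otherwise it writes a blank.
So its first $2^m$ non-blank letters are the values of $\chi$ in order, the last being letter $N-1$.

For $1 \le i \le m$, transducer $m+1+i$ copies blanks and combines the other letters in consecutive pairs.
It stores the first bit of a pair and writes a blank.
On the second it writes their conjunction if $Q_i = \forall$, or their disjunction if $Q_i = \exists$, and clears its memory.
This eliminates the quantifier $Q_i$.
The last transducer therefore writes the value of $\phi$ as letter $N-1$, and $z$ is its state with cleared memory. \qed
\end{proof}

We run the chain as a pipeline of cells $0, \dots, r$.
Cell $0$ has contents in $S_0 = \{\bot, \go\}$, where $\go$ records the fixed input letter.
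For $i \ge 1$, the set $S_i$ consists of $\bot$ and all pairs of a state and an output letter of transducer $i$.
Define $f_i : S_i \times S_{i-1} \to S_i$ as follows.
If $q = \bot$, then $f_i(p,q) = \bot$.
Otherwise, start transducer $i$ in the state recorded in $p$ (its initial state if $p = \bot$) and feed it the letter recorded in $q$; then $f_i(p,q)$ is the new state together with the letter written.

Let $s_i(0) = \bot$ for all $i$, let $s_0(t) = \go$ for $t \ge 1$, and for $i \ge 1$ let
\[
s_i(t+1) = f_i\bigl(s_i(t), s_{i-1}(t)\bigr).
\]
Then $s_i(t) = \bot$ for $t \le i$, and for $i, k \ge 1$ the pair $s_i(i+k)$ describes transducer $i$ after $k$ letters.
In particular $s_r(r+N)$ is $(z,1)$ if $\phi$ is true and $(z,0)$ otherwise.

The game has the following vertices:
\begin{itemize}
\item $\vtx{0,\go}$ is the only target, and $\vtx{0,\bot}$ is ours with two moves to the target.
\item For $i \ge 1$ and $o \in S_i$, the adversary's vertex $\vtx{i,o}$ has a move to $\vtx{i,o,p,q}$ for each $p \in S_i$ and $q \in S_{i-1}$.
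\item Our vertex $\vtx{i,o,p,q}$ has a move to $\vtx{i,p}$ and a move to $\vtx{i-1,q}$.
If $f_i(p,q) \ne o$, it has a third move, to the target.
\end{itemize}
The baseline is $b_i(0) = 0$ and $b_i(t) = \binom{t-1}{i}$ for $t \ge 1$.
It satisfies $b_i(t+1) = b_i(t) + b_{i-1}(t)$ for all $i \ge 1$ and $t \ge 0$.

\begin{lemma} \label{lemma:tableau}
If $t \ge i$, then $W_{2t}(\vtx{i,o}) = b_i(t) + [o \ne s_i(t)]$.
\end{lemma}
\begin{proof}
Let $e_{i,o}(t) = W_{2t}(\vtx{i,o}) - b_i(t)$.
For $i = 0$ we have $b_0(t) = [t \ge 1]$, so $e_{0,\go}(t) = [t = 0]$ and $e_{0,\bot}(t) = [t \ge 1]$, as claimed.
For $i \ge 1$ we have $e_{i,o}(0) = 0$.
Applying \eqref{eq:recurrence} twice and subtracting the recurrence for $b_i$ gives
\begin{equation} \label{eq:excess}
e_{i,o}(t+1) = \min_{p,q} \bigl( e_{i,p}(t) + e_{i-1,q}(t) + [f_i(p,q) \ne o] \bigr).
\end{equation}
So every $e_{i,o}(t)$ is a nonnegative integer.
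Taking $p = s_i(t)$ and $q = s_{i-1}(t)$ in \eqref{eq:excess} shows, by induction on $t$, that $e_{i,o}(t) \le [o \ne s_i(t)]$ for all $i$, $o$ and $t$.

It remains to show that if $t \ge i$ and $e_{i,o}(t) = 0$, then $o = s_i(t)$.
We use induction on $t$, the case $i = 0$ being known.
Suppose $1 \le i \le t+1$ and $e_{i,o}(t+1) = 0$.
By \eqref{eq:excess} there are $p$ and $q$ with $e_{i,p}(t) = e_{i-1,q}(t) = 0$ and $o = f_i(p,q)$.
Since $t \ge i-1$, we have $q = s_{i-1}(t)$.
If $t = i-1$, then $q = \bot$, so $o = \bot = s_i(t+1)$.
Otherwise $t \ge i$, so $p = s_i(t)$ and again $o = s_i(t+1)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:binary}]
Membership is in Proposition~\ref{prop:easy}.
For hardness, start the game at $v_0 = \vtx{r,(z,0)}$ with deadline $n = 2(r+N)$.
By Lemma~\ref{lemma:tableau},
\[
W_n(v_0) = \binom{r+N-1}{r} + [\phi \text{ is true}].
\]
Set $\epsilon = 1$ and $1/\rho = \binom{r+N-1}{r} + 1$.
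This number has $O(r \log(r+N))$ bits and is computable in polynomial time, as is the game.
By Theorem~\ref{theorem:fs}, the instance is realizable iff $\phi$ is true. \qed
\end{proof}

%=================================================================
\section{An Approximate Improviser} \label{section:approx}

The reduction above distinguishes two exponentially large widths that differ by one, at one exact deadline.
We now show that both kinds of precision are needed.
Throughout, $\delta$ is the reciprocal of a positive integer, $n \ge 1$, and $n' = \lfloor (1+\delta) n \rfloor$.

\begin{theorem} \label{theorem:approx}
There is an algorithm which, given a graph instance $\inst$ and $\delta$, either correctly reports that $\inst$ is unrealizable or returns both
\begin{enumerate}[(1)]
\item an improviser for $\inst$ with $\rho$ replaced by $(1+\delta)\rho$, and
\item an improviser for $\inst$ with $n$ replaced by $n'$.
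\end{enumerate}
Its running time, and the expected time per move of the improvisers, are polynomial in $|\inst|$ and $1/\delta$.
\end{theorem}

\subsection{Construction: Discussion}

The obstacle to skipping ahead in \eqref{eq:recurrence} is that it adds two changing quantities.
If every sum had just one changing term, $F$ would be linear over the $(\min,+)$ semiring, and we could iterate it by repeated squaring.
So we divide time into phases.
At the start of a phase, each of our vertices selects a \emph{heavy} move, one leading to the largest current value.
The values contributed by its other, \emph{light}, moves are frozen for the phase.
The phase ends when some value has grown noticeably or enough time has passed.

\begin{runningexample}
In the corridor with two rooms, waiting soon becomes the heavy move at $u_2$.
During a phase starting at time $s$, the value of $u_2$ then grows at the constant rate given by the value of $u_1$ at time $s$.
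So the parabola $\binom{t}{2}$ is approximated from below by a polygonal path.
\end{runningexample}

Freezing causes an error at each of exponentially many steps, so we must explain why the errors do not accumulate.
They arise only along light moves, and a light move accounts for at most half of its sum.
A value of at most $K$ can be halved only $\log K$ times.
This is the principle of the heavy--light decomposition of Sleator and Tarjan \cite{sleator-tarjan}.
Linearizing a system around its current approximation is likewise familiar from Newtonian program analysis \cite{newton}.

\subsection{Construction: Details}

Let $\ell(X) = \lceil \log_{4/3} X \rceil$, and put
\[
k = \ell(K) + 1, \qquad \gamma = \delta / k, \qquad \eta = \gamma / 4, \qquad \Delta = \max(1, \lfloor \delta n / k \rfloor).
\]
Algorithm~\ref{algorithm:phases} defines vectors $y_t \in \{0, \dots, K\}^V$ for all $t$.
Each iteration of its loop is a phase.
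We run it only until time $n'$, and store only the start time, start vector and map $\Phi$ of each phase.

\begin{algorithm}[tb]
\caption{the approximate widths $y_t$}
\label{algorithm:phases}
\begin{algorithmic}[1]
\State $y_0 \gets W_0$, $s \gets 0$
\Loop
  \For {each vertex $v$ of ours}
    \State list its moves as $w_0, w_1, \dots$ with $y_s(w_0)$ largest
    \State define $\Phi(y)(v) = \min\bigl(K,\ y(w_0) + \sum_{i \ge 1} y_s(w_i)\bigr)$
  \EndFor
  \State at every other vertex $v$, define $\Phi(y)(v) = \capF(y)(v)$
  \State $j \gets$ the least $j \ge 1$ with $j = \Delta$ or $\Phi^j(y_s)(v) > (1+\eta)\, y_s(v)$ for some $v$
  \State define $y_{s+i} = \Phi^i(y_s)$ for $1 \le i \le j$
  \State $s \gets s + j$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma} \label{lemma:phases}
We have $y_t \le y_{t+1} \le \capF(y_t)$ for all $t$, and hence $y_t \le \capW_t$.
Any $y_t$ with $t \le n'$ can be computed in time polynomial in $|\inst|$ and $1/\delta$.
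\end{lemma}
\begin{proof}
We use induction over phases.
At the start of a phase, $y_s \le \capF(y_s)$.
For $s = 0$ this is $\capW_0 \le \capW_1$, and for $s > 0$ it follows from $y_s \le \capF(y_{s-1})$ and $y_{s-1} \le y_s$.
Since $\Phi(y_s) = \capF(y_s)$ and $\Phi$ is monotone, the sequence $\Phi^i(y_s)$ is nondecreasing.
Moreover $\Phi(y) \le \capF(y)$ whenever $y \ge y_s$.
This proves the inequalities.

Each coordinate of $\Phi(y)$ is a minimum of constants and of terms $y(w) + c$.
After adding a coordinate fixed at $0$, the map $\Phi$ is therefore multiplication by a $(\min,+)$ matrix.
So $\Phi^i(y_s)$ can be computed in polynomial time for $i$ in binary.
As this sequence is nondecreasing, $j$ can be found by binary search.

It remains to count phases.
Since $\Delta \ge \delta n / (2k)$ and $n' \le 2n$, at most $4k/\delta$ phases of length $\Delta$ are completed by time $n'$.
Every shorter phase raises some coordinate from $0$, or multiplies it by more than $1+\eta$.
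This happens at most $|V| (1 + \log_{1+\eta} K) = O(|V| k^2 / \delta)$ times. \qed
\end{proof}

Suppose the step from $t$ to $t+1$ lies in the phase starting at $s$.
By the stopping rule,
\begin{equation} \label{eq:phase}
t - \Delta < s \le t \qquad \text{and} \qquad y_s \le y_t \le (1+\eta)\, y_s .
\end{equation}
At a vertex $v$ of ours we have $y_{t+1}(v) = \min(K, Y)$, where
\begin{equation} \label{eq:light}
Y = y_t(w_0) + \sum_{i \ge 1} y_s(w_i), \qquad \text{and} \qquad Y \ge 2\, y_s(w_i) \ \text{ for each } i \ge 1 .
\end{equation}
The inequality holds because $y_t(w_0) \ge y_s(w_0) \ge y_s(w_i)$.
The next two lemmas bound the error, first in value and then in time.

\begin{lemma} \label{lemma:value}
$\capW_t \le (1+\delta)\, y_t$ for all $t$.
\end{lemma}
\begin{proof}
We show by induction on $t$ that $\capW_t(v) \le y_t(v)^{1+\gamma}$.
This suffices, since $y_t(v)^\gamma \le K^\gamma \le 2^\delta \le 1+\delta$.
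The claim is clear for $t = 0$ and at targets.
It is preserved at the adversary's vertices because $y \mapsto y^{1+\gamma}$ is increasing.

Let $v$ be ours.
If $Y \ge K$ then $y_{t+1}(v) = K$ and there is nothing to prove, so assume $y_{t+1}(v) = Y$.
For the heavy move, $y_t(w_0)^{1+\gamma} \le y_t(w_0)\, Y^\gamma$.
For a light move, \eqref{eq:phase} and \eqref{eq:light} give
\[
y_t(w_i)^{1+\gamma} \le (1+\eta)^{1+\gamma}\, y_s(w_i)\, (Y/2)^\gamma \le y_s(w_i)\, Y^\gamma ,
\]
where we used $(1+\eta)^{1+\gamma} \le e^{2\eta} = e^{\gamma/2} \le 2^\gamma$.
Summing over the moves and applying the induction hypothesis yields $\capW_{t+1}(v) \le Y \cdot Y^\gamma$. \qed
\end{proof}

\begin{lemma} \label{lemma:time}
$\capW_n \le y_{n'}$.
\end{lemma}
\begin{proof}
If $\Delta = 1$, every phase is a single application of $\capF$, so $y_t = \capW_t$ for all $t$ and we are done.
Otherwise $n + \Delta k \le n'$, and it suffices to prove that for all integers $X$,
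\[
1 \le X \le \capW_u(v) \quad \text{implies} \quad y_{u + \Delta \ell(X)}(v) \ge X .
\]
We use induction on $u$.
The claim is clear at targets, which covers $u = 0$.
Suppose $1 \le X \le \capW_{u+1}(v)$, and put $t = u + \Delta \ell(X)$.
We must show $y_{t+1}(v) \ge X$.
If $v$ is the adversary's, every successor $w$ has $\capW_u(w) \ge X$, so $y_t(w) \ge X$ and the claim follows.

If $v$ is ours, take $s$, $w_i$ and $Y$ as in \eqref{eq:phase} and \eqref{eq:light}.
Write $X = \sum_i X_i$ with integers $0 \le X_i \le \capW_u(w_i)$.
By induction and monotonicity, $y_t(w_i) \ge X_i$ for every $i$.
If $1 \le X_i \le 3X/4$, then $u + \Delta \ell(X_i) \le t - \Delta < s$, so even $y_s(w_i) \ge X_i$.
Hence $Y \ge X$ if all light moves have $X_i \le 3X/4$.
Otherwise some light move has $X_i > 3X/4$, and then
\[
Y \ge 2\, y_s(w_i) \ge \frac{2}{1+\eta}\, y_t(w_i) \ge \frac{4}{3} X_i > X .
\]
Since $X \le K$, in both cases $y_{t+1}(v) = \min(K,Y) \ge X$. \qed
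\end{proof}

Let $y^I$ and $y^A$ be the results of Algorithm~\ref{algorithm:phases} for the hard and soft constraints.
The improviser of \cite[Sec.~4.3]{rci} can use these in place of exact widths.
We restate it in terms of tokens to make this evident.

\begin{lemma} \label{lemma:tokens}
Suppose $T \le n'$, $\rho' y^I_T(v_0) \ge 1$ and $\rho' y^A_T(v_0) \ge 1 - \epsilon$.
Then there is an improviser for deadline $T$ and probability bound $\rho'$, whose expected time per move is polynomial in $|\inst|$, $1/\delta$ and the size of $\rho'$.
\end{lemma}
\begin{proof}
Replace $y^I$ by $\max(y^I, y^A)$.
This preserves $y^I_0 = W_0$ and $y^I_{t+1} \le F(y^I_t)$, and ensures $y^A \le y^I$.
Place $m^I = y^I_T(v_0)$ tokens on $v_0$ and mark $m^A = y^A_T(v_0)$ of them.
We move tokens down the game tree so that at a history ending in $v$ with $t$ moves left, there are at most $y^I_t(v)$ tokens, of which at most $y^A_t(v)$ are marked.

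At the adversary's turn, all tokens follow its move.
At our turn, we first distribute the marked tokens greedily among the moves, subject to the bounds $y^A$.
We then distribute the others greedily in the room left under the bounds $y^I$.
In both cases Lemma~\ref{lemma:phases} shows that the invariant can be kept.
Consequently, against a deterministic adversary every token reaches a target in time, marked tokens reach preferred targets, and no two tokens follow the same play.

The improviser draws one token at the start and follows it.
If $\rho' m^A \ge 1$, it draws uniformly from the marked tokens.
Otherwise each marked token gets probability $\rho'$, and the rest share $1 - \rho' m^A$ equally, which gives each at most $\rho'$ because $\rho' m^I \ge 1$.
Either way a marked token is drawn with probability at least $1-\epsilon$.
So all three requirements hold against deterministic adversaries, and hence against randomized ones, which are mixtures of these.
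The improviser stores only the vertex, the time, the two token counts, and the kind and rank of its own token. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:approx}]
Test the hypotheses of Lemma~\ref{lemma:tokens} for $(T, \rho') = (n, (1+\delta)\rho)$ and for $(T, \rho') = (n', \rho)$.
If $\inst$ is realizable, its capped widths at time $n$ are at least $1/\rho$ and $(1-\epsilon)/\rho$ by Theorem~\ref{theorem:fs}.
Both tests then succeed, by Lemmas~\ref{lemma:value} and~\ref{lemma:time}.
So we may report that $\inst$ is unrealizable if either fails, and otherwise return the two improvisers. \qed
\end{proof}

Taking $\delta < 1/n$ decides realizability exactly, so the dependence on $1/\delta$ cannot be made polylogarithmic unless $\PTIME = \PSPACE$.
The two theorems also settle how hard it is to find the shortest window that admits a given amount of randomness.
Without an adversary, this is the length of the $K$th shortest walk to a target.

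\begin{corollary}
For a graph game with no soft constraint and $\rho$ in binary, the least deadline $n^*$ that makes the instance realizable is $\PSPACE$-hard to compute.
It can be approximated within a factor $1+\delta$ in time polynomial in the input size and $1/\delta$.
\end{corollary}
\begin{proof}
Hardness follows from Theorem~\ref{theorem:binary}, since widths are nondecreasing in time.
For the approximation, assume $v_0$ is not a target.
Say that $n \ge 1$ \emph{passes} if running Algorithm~\ref{algorithm:phases} with deadline $n$ gives $y_{n'}(v_0) = K$, and that $0$ fails.
If $n$ passes then $n^* \le n'$, and if it fails then $n^* > n$.
Capped widths are constant from time $|V|K$ on, so if $|V|K$ fails, no deadline suffices.
Otherwise binary search finds a passing $n$ such that $n-1$ fails, and then $n^* \le n' \le (1+\delta) n^*$. \qed
\end{proof}

%=================================================================
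\section{Games with Procedures} \label{section:procedures}

We now return to unary deadlines, as in \cite{rci}, and allow procedure calls instead.
Here relaxing $\rho$ does not help.

\begin{theorem} \label{theorem:procedures}
Realizability of procedure instances is $\PSPACE$-complete, even for nonrecursive games.
For every fixed $\theta \in (0,1)$, it is $\PSPACE$-hard to distinguish nonrecursive instances that are realizable from those that remain unrealizable when $\rho$ is multiplied by $2^{n^{1-\theta}}$.
\end{theorem}

If no symbol has more than $D$ rules, every nonzero width lies between $1$ and $D^n$.
So this gap is close to the largest possible.

\subsection{Reduction: Discussion}

Hardness proofs for pushdown systems commonly push an assignment onto the stack, select a clause, and check it while popping (see e.g.~\cite{walukiewicz}).
The clause is remembered in the control state.
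Our procedures have no control state to return, which is why ordinary synthesis is easy.
The only thing that survives a return is the time remaining, and no rule can read the time.

The randomness requirement supplies a way to read it.
We arrange that the width of the rest of the stack is about $2^{\Lambda p^2}$ when $p$ spare moves remain, for a large $\Lambda$.
The adversary is asked to announce $p$.
We then have three options, one on schedule, one a move faster and one a move slower, weighted according to the announcement.
The slope of $p^2$ determines $p$, so after a false announcement one of the off-schedule options contributes an enormous width.
The adversary therefore tells the truth, and the clause can be stored in the clock.

\subsection{Reduction: Details}

Let $\phi = Q_1 x_1 \cdots Q_m x_m\, \chi$, where $m \ge 1$ and $\chi$ is a 3-CNF with $M \ge 1$ clauses.
Put $P = M + 2m - 1$ and number the clauses $m, \dots, P-m$.
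Let $\sigma(i,b,p)$ be $1$ if $p$ is the number of a clause satisfied by setting $x_i = b$, and $0$ otherwise.
For an integer $B \ge m$ to be chosen later, put
\[
\Lambda = 3B + 2m + 1, \qquad H = 2\Lambda(P+1), \qquad D = \Lambda P^2 + 2H .
\]

We own a symbol $C$ with two rules $C \to \lambda$, and a symbol $E$ with one rule $E \to \lambda$.
For $0 \le w \le d$, let $\wait(d,w)$ be the string $C^w E^{d-w}$.
It takes $d$ moves and offers $2^w$ choices, so
\begin{equation} \label{eq:wait}
W_t(\wait(d,w)\, \beta) = 2^w\, W_{t-d}(\beta).
\end{equation}
The other symbols are as follows, for $1 \le i \le m$, $b \in \{0,1\}$ and $i \le j \le P-i$.
\begin{itemize}
\item $X_i$ is ours if $Q_i = \exists$ and the adversary's otherwise.
Its rules are $X_i \to X_{i+1} R_{i,0}$ and $X_i \to X_{i+1} R_{i,1}$.
\item $X_{m+1}$ is the adversary's, with a rule $X_{m+1} \to \wait(D-p,\ \Lambda(P^2 - p^2))$ for each clause number $p$.
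\item $R_{i,b}$ is the adversary's, with a rule $R_{i,b} \to S_{i,b,j}$ for each $j$.
\item $S_{i,b,j}$ is ours, with three rules whose right-hand sides are
\begin{gather*}
\wait(D,\ H + B\sigma(i,b,j)), \\
\wait(D-1,\ H - 2\Lambda(j+1)), \qquad \wait(D+1,\ H + 2\Lambda(j-1)).
\end{gather*}
\item $Z$ is ours, with a rule $Z \to \wait(D+p,\ \Lambda p^2)$ for each $0 \le p \le P$.
\end{itemize}
The choice of $H$ and $D$ ensures $0 \le w \le d$ in every $\wait(d,w)$ above.
The game is nonrecursive, and its initial stack is $X_1 Z$.

The first $m$ moves choose an assignment $b_1, \dots, b_m$ and leave the stack $X_{m+1} \beta_m$, where $\beta_0 = Z$ and $\beta_i = R_{i,b_i} \beta_{i-1}$.
Fix such an assignment, and let $a_i(p) = \sum_{h \le i} \sigma(h, b_h, p)$.
This is at most $3$, and $a_m(p) \ge 1$ iff clause $p$ is satisfied.
Put $t_i = D + 1 + i(D+2)$, and for $i \le p \le P-i$ define
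\[
g_i(p) = \log W_{t_i + p}(\beta_i) - iH - \Lambda p^2 .
\]

\begin{lemma} \label{lemma:clock}
For $0 \le i \le m$ and $i \le p \le P-i$,
\[
B\, a_i(p) \le g_i(p) \le B\, a_i(p) + 2i + 1 .
\]
\end{lemma}
\begin{proof}
We use induction on $i$.
By \eqref{eq:wait}, $W_{t_0+p}(Z) = \sum_{0 \le q \le p} 2^{\Lambda q^2}$.
This is a sum of distinct powers of $2$, so $0 \le g_0(p) \le 1$.

Let $i \ge 1$.
From $\beta_i$ with $t_i + p$ moves left, the adversary picks $j$ and we pick one of three rules.
These lead to $\beta_{i-1}$ with $t_{i-1}+p$, $t_{i-1}+p+1$ and $t_{i-1}+p-1$ moves left respectively, all of which the induction hypothesis covers.
Applying \eqref{eq:wait} and expanding $(p \pm 1)^2$, we obtain
\[
2^{g_i(p)} = \min_{i \le j \le P-i} \bigl( 2^{U_j} + 2^{U_j^+} + 2^{U_j^-} \bigr),
\]
where
\[
U_j = g_{i-1}(p) + B\sigma(i,b_i,j), \qquad
U_j^{\pm} = g_{i-1}(p \pm 1) \pm 2\Lambda(p-j) - \Lambda .
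\]
By hypothesis, all values of $g_{i-1}$ lie in $[0, \Lambda]$.

For $j = p$ we have $U_p^{\pm} \le 0 \le U_p$, so the logarithm of the sum lies between $U_p$ and $U_p + 2$.
Also $B\, a_i(p) \le U_p \le B\, a_i(p) + 2i - 1$ by hypothesis.
This gives the upper bound on $g_i(p)$, and the lower bound for this choice of $j$.
For $j \ne p$, one of $U_j^+$ and $U_j^-$ is at least $\Lambda \ge 3B \ge B\, a_i(p)$.
So the lower bound holds for every $j$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:procedures}]
Membership is in Proposition~\ref{prop:easy}.
For hardness, put $c = mH + \Lambda P^2$ and $n = t_m + D + 1 + m$.
After the first $m$ moves, the rules for $X_{m+1}$ and \eqref{eq:wait} give
\[
W_{n-m}(X_{m+1} \beta_m) = \min_p\, 2^{\Lambda(P^2 - p^2)}\, W_{t_m + p}(\beta_m) = \min_p\, 2^{c + g_m(p)},
\]
where $p$ ranges over the clauses.
By Lemma~\ref{lemma:clock}, this is at least $2^{c+B}$ if the assignment satisfies $\chi$, and at most $2^{c+2m+1}$ otherwise.

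The width $W_n(X_1 Z)$ is obtained from these numbers by summing over the existential variables and minimizing over the universal ones, in the order of the prefix.
If $\phi$ is true, keeping only the terms chosen by a winning existential strategy shows that it is at least $2^{c+B}$.
If $\phi$ is false, following a winning universal strategy leaves at most $2^m$ terms, all for falsifying assignments.
The width is then at most $2^{c+3m+1}$.

Set $\rho = 2^{-(c+B)}$.
The instance is realizable if $\phi$ is true.
If $\phi$ is false, it remains unrealizable when $\rho$ is multiplied by anything less than $2^{B-3m-1}$.
Finally, $n \le \kappa B |\phi|^3$ for an absolute constant $\kappa \ge 1$.
Choose $B$, polynomially bounded in $|\phi|$, with $B > 6m+2$ and $B^\theta \ge 2\kappa |\phi|^3$.
Then $n^{1-\theta} \le B/2 < B - 3m - 1$, and the instance can be built in polynomial time. \qed
\end{proof}

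%=================================================================
\section{Conclusion} \label{section:conclusion}

We have identified two settings in which a winning strategy is easy to find and winning plays are easy to count, but finding a sufficiently random winning strategy is $\PSPACE$-hard.
Table~\ref{table:complexities} places them next to the case solved in \cite{rci}.
The results of that paper concern particular classes of specifications and are unaffected.
What ours show is that they are not instances of a general principle.
In particular, the generic scheme of \cite[Sec.~5]{rci} assumes an algorithm for measuring width.
Unless $\PTIME = \PSPACE$, that assumption cannot be replaced by algorithms for solving games and counting words.

\begin{table}[tb]
\caption{Complexity of realizability for reachability games with a deadline, with $\rho$ in binary.
The first row is from \cite{rci}.
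The last column allows $\rho$ to be enlarged by a factor $1+\delta$, and there $\PTIME$ means time polynomial in the input size and $1/\delta$.}
\label{table:complexities}
\centering
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l||c|c|c|c}
 & $\rho = 1$ & no adversary & exact RCI & approximate RCI \\
\hline\hline
graph, unary $n$ & \PTIME & \PTIME & \PTIME & \PTIME \\
graph, binary $n$ & \PTIME & \PTIME & \PSPACE-complete & \PTIME \\
procedures, unary $n$ & \PTIME & \PTIME & \PSPACE-complete & \PSPACE-hard \\
\end{tabular}
\end{table}

The two settings have different practical consequences.
Long deadlines are harmless if a small slack in $\rho$ or in the deadline is acceptable.
Procedure calls remain hard even under a nearly exponential slack in $\rho$.

Some questions remain open.
Theorem~\ref{theorem:procedures} gives an additive gap of $n^{1-\theta}$ bits in the min-entropy $\log(1/\rho)$, and does not rule out approximating that quantity within a constant factor.
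Theorem~\ref{theorem:approx} takes time polynomial in $\log(1/\rho)$.
It therefore does not cover requests for exponentially many bits of entropy over an exponentially long window, where the methods of entropy games \cite{entropy-games} may be relevant.

\end{document}
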